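\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\algnewcommand\ReadOnly{\item[\textbf{Read-only:}]}
\algnewcommand\Borrowed{\item[\textbf{Borrowed:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{In-place accumulation of arbitrary multiplication programs\\ with read-only inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

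\begin{document}
\maketitle

\begin{abstract}
Dumas and Grenet turn a bilinear formula into an in-place algorithm for the
accumulation $c\pe\Phi(a,b)$. Their algorithm temporarily overwrites its inputs,
and its cost is proportional to the number of nonzero coefficients of the formula.
We start instead from any division-free straight-line program for $\Phi$, over a
commutative ring, and we keep the inputs read-only.
From $T$ instructions, $w$ registers and $s$ outputs, we obtain a non-uniform
in-place program with $T(2+T/s)^{\bigO{\log(2+w/s)}}$ operations and no extra
register. Thus, if time is quasi-linear and space is linear in the size of the
output, then the accumulation can be done in-place in quasi-linear time.
For polynomial multiplication only a constant factor is lost, whatever space the
initial programs use: every straight-line bound $\M(n)$ with $\M(n)/n$
nondecreasing yields in-place accumulating programs of length $\bigO{\M(n)}$ for
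the full, short and middle products.
We also give a uniform algorithm for these three problems. It runs in time
$\bigO{n\log n\log\log n}$ over every commutative ring, with read-only inputs,
$\bigO{1}$ registers and no call stack.
\end{abstract}

\section{Introduction}

Fast algorithms for polynomial and matrix products keep many intermediate values,
and a long line of work asks whether the memory for these values is really needed.
When the output array is initially free, it can serve as a workspace.
This gives space-efficient versions of the Karatsuba and FFT
multiplications~\cite{Roche09,HR10}.
More generally, Giorgi, Grenet and Roche~\cite{GGR19} transform any polynomial
multiplication algorithm with time $\M(n)$ and linear space into an in-place one
with time $\bigO{\M(n)}$. For the middle product, their reduction loses a factor
$\log n$ when $\M$ is quasi-linear.

An \emph{accumulation} $C\pe AB$ leaves no free cell at all.
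Dumas and Grenet~\cite{DG24} handle it by letting the algorithm modify $A$ and $B$
and restore them at the end.
Their main theorem~\cite[Theorem~3]{DG24} concerns a formula
$c\pe\mu\,(\alpha a\odot\beta b)$ over a field, where $\odot$ is the entrywise
product. It performs this formula in-place with one multiplication per product and
$\Theta(\#\alpha+\#\beta+\#\mu)$ operations, where $\#$ counts nonzero entries.
Used recursively, it covers the Strassen, Karatsuba and Toom--Cook algorithms; see
also~\cite{DG26,Grenet25}.
However, the theorem cannot exploit fast algorithms for $\alpha$, $\beta$ and
$\mu$, and on the formula behind FFT multiplication its cost is quadratic.
A separate construction in~\cite{DG24} reaches $\bigO{n\log n}$, with mutable
inputs, when the ring contains suitable roots of unity.
To our knowledge, no quasi-linear in-place accumulating product was known over
general rings, and no analogue of the reduction of~\cite{GGR19} was known for
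accumulation.

We obtain the following results, over any commutative ring and with read-only
inputs.
\begin{itemize}
\item Any division-free straight-line program for a bilinear map, with $T$
instructions, $w$ registers and $s$ outputs, can be turned into an in-place
accumulating program of length $T(2+T/s)^{\bigO{\log(2+w/s)}}$
(Theorem~\ref{thm:main}).
\item For polynomial multiplication, any straight-line bound $\M(n)$ with
$\M(n)/n$ nondecreasing is preserved up to a constant factor, with no assumption on
space (Theorem~\ref{thm:poly}). This includes the middle product, and so removes
the logarithmic factor of~\cite{GGR19}.
\item The Cantor--Kaltofen bound $\bigO{n\log n\log\log n}$ is attained by one
uniform accumulating algorithm with $\bigO{1}$ registers, pointers included
(Theorem~\ref{thm:explicit}).
\end{itemize}
The first two results transform programs into programs, one size at a time.
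All three are asymptotic: our constants are much larger than those of~\cite{DG24}.

We work in memory whose contents are arbitrary and must be restored.
This idea comes from the register programs of Ben-Or and Cleve~\cite{BC92} and from
catalytic computation~\cite{BCKLS14}.
Lending one part of the data to the computation of another part is a known device
for reversible circuits~\cite{Barenco95,HRS17}.
The closest recent work is by Morrison Orozco, Sheffield and Williams~\cite{MSW26}.
They accumulate Fourier transforms and polynomial products in time
$n(\log n)^{\bigO{1}}$, and they also treat fast matrix products, but they need a
separate catalytic memory that may be as large as the running time.
Here, the only such memory is the output itself.
We therefore cut the computation into pieces that are just small enough to be
unrolled entirely inside one half of the output.
Each piece then takes linear time, so it can afford a full pass over the inputs and
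over the other half of the output.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:generic} gives the
generic transformation.
We apply it to Kronecker powers and matrices in Section~\ref{sec:matrix}, and to
polynomials in Section~\ref{sec:poly}.

\section{Computational model}\label{sec:model}

Let $R$ be a commutative ring with $1$, and let $\Phi:R^m\times R^n\to R^s$ be
bilinear. The algorithms that we transform are \emph{straight-line programs}.
Such a program is a list of $T\ge1$ instructions of the forms
\[
r\gets\lambda,\qquad r\gets\text{an input entry},\qquad
r\gets\lambda r'+\lambda' r'',\qquad r\gets r'\cdot r'',\qquad
\mathrm{out}_i\pe r,
\]
where $\lambda,\lambda'\in R$ are constants and $r,r',r''$ are registers.
Registers and outputs start at zero.
We write $w$ for the number of registers that occur, so $w\le 3T$.
The program \emph{computes} $\Phi$ if the final value of each $\mathrm{out}_i$ is
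$\Phi_i(a,b)$, as a formal polynomial in the input entries.
Up to a constant factor, $T$ is the usual size of a division-free arithmetic
circuit.
A \emph{linear program} has only instructions of the second, third and fifth forms.

The algorithms that we produce are sequences of \emph{updates}
\[
z\pe\lambda x\qquad\text{or}\qquad z\pe\lambda xy,
\]
where $\lambda\in R$ is a constant and $x$, $y$ are memory cells different from the
cell $z$.
A \emph{routine} for $y\pe f(x)$ is a sequence of updates that adds $f(x)$ to the
target array $y$ and leaves every other cell as it found it.
Besides $y$ and the operands $x$, it may use some \emph{borrowed} cells, and it must
be correct for all initial contents of these cells.
The target, the operands and the borrowed cells are disjoint.
The routine is \emph{read-only} if it never writes to its operands.
Reversing the sequence and negating its constants gives a routine for $y\me f(x)$,
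so we always have both signs at the same cost.
An \emph{in-place program} for $\Phi$ is a routine for $c\pe\Phi(a,b)$ that borrows
nothing: it uses only the cells of $a$, $b$ and $c$.

For uniform statements we use the algebraic RAM of~\cite{DG24,GGR19}.
Algebraic registers hold elements of $R$, and pointer registers hold integers with
a logarithmic number of bits.
Ring operations have unit cost, and so do additions, subtractions, products,
Euclidean divisions and comparisons of pointers.
A family of routines is \emph{explicit} if one RAM algorithm executes it, given the
sizes, the addresses and the sign, with $\bigO{1}$ registers of each kind, no
precomputed table and no call stack.

\section{In-place accumulation of straight-line programs}\label{sec:generic}

\subsection{Computing in borrowed cells}

Two identities, both going back to~\cite{BC92}, cancel the unknown contents of
borrowed arrays. First, for a linear map $M$ and any map $f$,
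\begin{equation}\label{eq:comm}
\bigl\{\,y\me Mz;\quad z\pe f(x);\quad y\pe Mz;\quad z\me f(x)\,\bigr\}
\quad\text{performs}\quad y\pe Mf(x).
\end{equation}
Second, for a bilinear map $\varphi$,
\begin{equation}\label{eq:polar}
\varphi(x,y)-\varphi(x+u,y)+\varphi(x+u,y+v)-\varphi(x,y+v)=\varphi(u,v).
\end{equation}

\begin{example}
Let us add $(a_1+a_2)(b_1-b_2)$ to an output $c_1$ without writing to $a$ or $b$.
We borrow two other outputs, $c_2$ and $c_3$, and run the following lines in order:
\[
\begin{array}{ll}
c_1\pe c_2c_3; & c_2\pe a_1+a_2;\\
c_1\me c_2c_3; & c_3\pe b_1-b_2;\\
c_1\pe c_2c_3; & c_2\me a_1+a_2;\\
c_1\me c_2c_3; & c_3\me b_1-b_2.
\end{array}
\]
By~\eqref{eq:polar}, $c_1$ receives the desired product, while $c_2$ and $c_3$ end
with their initial values.
\end{example}

Algorithm~\ref{alg:compose} combines the two identities for arrays.

\begin{algorithm}[htbp]
\caption{Accumulation through borrowed arrays.}\label{alg:compose}
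\begin{algorithmic}[1]
\Require Arrays $a$, $b$, $c$; read-only routines for linear maps $\alpha$,
$\beta$; routines for a linear map $\mu$ and a bilinear map $\varphi$.
\ReadOnly $a$, $b$.
\Borrowed Arrays $x$, $y$, $z$, and a further area shared by the four routines.
\Ensure $c\pe\mu\,\varphi(\alpha a,\beta b)$.
\For{$\varepsilon=+1$, then $\varepsilon=-1$}
\State\label{lin:mu} $c\me\varepsilon\mu z$;
\State\label{lin:first} $z\pe\varepsilon\varphi(x,y)$;\quad $x\pe\alpha a$;
\State $z\me\varepsilon\varphi(x,y)$;\quad $y\pe\beta b$;
\State $z\pe\varepsilon\varphi(x,y)$;\quad $x\me\alpha a$;
\State\label{lin:last} $z\me\varepsilon\varphi(x,y)$;\quad $y\me\beta b$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:compose}
Algorithm~\ref{alg:compose} is a read-only routine for
$c\pe\mu\,\varphi(\alpha a,\beta b)$.
It makes $4$ calls for $\alpha$, $4$ for $\beta$, $2$ for $\mu$ and $8$ for
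$\varphi$.
\end{lemma}
\begin{proof}
Lines~\ref{lin:first}--\ref{lin:last} restore $x$ and $y$, and by~\eqref{eq:polar}
they add $\varepsilon\varphi(\alpha a,\beta b)$ to $z$.
The two iterations of the loop are therefore~\eqref{eq:comm} with $M=\mu$.
\end{proof}

We now need routines for linear maps.
The next lemma borrows one cell for each intermediate value.
It is an algebraic form of an argument used in~\cite{CP26,MSW26}.

\begin{lemma}\label{lem:short}
Let $L=D+U(I-W)^{-1}V$, where $W$ is a strictly lower triangular $g\times g$ matrix.
There is a read-only routine for $y\pe Lx$ with $g$ borrowed cells and at most
$4(\#D+\#U+\#V+\#W)$ updates, none of which is a product of two cells.
\end{lemma}
\begin{proof}
Let $G=(I-W)^{-1}$ and let $z$ be the borrowed array.
For $i=1,\dots,g$ in this order, perform $z_i\pe W_{ij}z_j$ for all $j<i$ with
$W_{ij}\ne0$.
The new contents $z'$ satisfy $z'=z+Wz'$, that is, $z'=Gz$.
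Adding $\pm Uz'$ to $y$ and undoing the sweep thus adds $\pm UGz$ to $y$, in
$\#U+2\#W$ updates.
Apply~\eqref{eq:comm} with $M=UG$ and $f(x)=Vx$, and then add $Dx$ to $y$.
The total is $\#D+2\#U+2\#V+4\#W$.
\end{proof}

When the program is longer than the available space, we use a halving recursion in
the style of Savitch's algorithm, and three arrays exchange their roles as
in~\cite{BC92}. Edenhofer~\cite{Ede26} uses a related catalytic recursion for graph
connectivity.

\begin{lemma}\label{lem:long}
Let $d,K,q\ge1$ be integers, and let $L$ be computed by a linear program with at
most $Kd$ instructions and at most $qd$ registers.
There is a read-only routine for $y\pe Lx$ with $3d$ borrowed cells and
$\bigO{d\,q^3K^{4+\log_2q}}$ updates, none of which is a product of two cells.
\end{lemma}
\begin{proof}
Cut the program into $K$ segments of at most $d$ instructions.
Cut the registers, padded with unused ones, into $q$ groups of size $d$.
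If segment $j$ starts with register contents $v\in R^{qd}$, then it ends with
contents $Q_jv+P_jx$ and adds $O_jv+E_jx$ to the output, for some matrices $Q_j$,
$P_j$, $O_j$, $E_j$. Since the registers start at zero,
\begin{equation}\label{eq:segments}
L=\sum_jE_j+\sum_{i<j}O_j\,Q_{j-1}\cdots Q_{i+1}\,P_i .
\end{equation}
We partition these matrices into blocks according to the groups of registers.
The input $x$ and the output $y$ each count as a single block of coordinates.

\emph{One segment.}
Give one node to each assignment of segment $j$.
Each node is a linear combination of at most two earlier nodes or entries of
$(v,x)$. Each final register value, and each value added to the output, is one node
or one entry of $v$.
So every block of $Q_j$, $P_j$, $O_j$ or $E_j$ has the form of
Lemma~\ref{lem:short}, with $g\le d$.
There are at most $3d$ nonzero entries: at most two per instruction, and one per
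register of the target group.
Hence each block has a read-only routine with $d$ borrowed cells and at most $12d$
updates.

\emph{Products of segments.}
Split the borrowed cells into three arrays of length $d$.
Let $H$ be a block of a product of at most $2^h$ of the matrices $Q_j$.
We claim that $y'\pe Hx'$ has a routine with at most $12d(4q)^h$ updates, where
$x'$ and $y'$ are any two of the three arrays and only the third one, $z'$, is
borrowed.
For $h=0$ this is the previous paragraph, or is trivial if the product is empty.
For $h>0$, split the product into two products of at most $2^{h-1}$ factors.
Then $H$ is a sum of $q$ terms $H''H'$, where $H'$ and $H''$ are blocks of these
shorter products. Each term is accumulated by~\eqref{eq:comm}:
\[
y'\me H''z';\qquad z'\pe H'x';\qquad y'\pe H''z';\qquad z'\me H'x'.
\]
Each of the four calls borrows the array that it does not mention.
This makes $4q$ calls and proves the claim.

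\emph{The whole program.}
Take $h=\lceil\log_2K\rceil$ and name the three arrays $z_1,z_2,z_3$.
The second sum in~\eqref{eq:segments} expands into at most $K^2q^2$ terms $OHP$,
where $O$ is a block of some $O_j$, $P$ is a block of some $P_i$, and $H$ is as in
the claim.
By~\eqref{eq:comm} through $z_1$, four calls give $z_2\pe HPx$.
By~\eqref{eq:comm} through $z_2$, ten calls then give $y\pe OHPx$.
All these calls borrow $z_3$, and none writes to $x$.
Together with the terms $E_j$, the number of updates is
$\bigO{dK^2q^2(4q)^h}$, and $(4q)^h\le4qK^{2+\log_2q}$.
\end{proof}

\subsection{The generic transformation}

We first put the program in bilinear form, by Strassen's extraction of homogeneous
components~\cite{Strassen73}, keeping track of the number of registers.

\begin{lemma}\label{lem:normal}
Let $\Phi$ be computed by a straight-line program with $T$ instructions, $t$ of
them products, and $w$ registers.
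Then $\Phi(a,b)=\mu\,(\alpha a\odot\beta b)$, where $\alpha$ and $\beta$ have $2t$
rows. Every submatrix of $\alpha$, $\beta$ or $\mu$ is computed by a linear program
with at most $5T$ instructions and $w+1$ registers.
\end{lemma}
\begin{proof}
For a polynomial $f$ in the entries of $a$ and $b$, let $f^0$, $f^a$, $f^b$,
$f^{ab}$ be its components of bidegree $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$.
The $f^0$ are constants of $R$. If the $j$-th product instruction computes $h=fg$,
then
\[
h^a=g^0f^a+f^0g^a,\qquad h^b=g^0f^b+f^0g^b,\qquad
h^{ab}=g^0f^{ab}+f^0g^{ab}+f^ag^b+g^af^b .
\]
The program for $\alpha$ follows the given one, without its output instructions,
and stores $f^a$ wherever the given one stores $f$.
Just before the $j$-th product, it outputs $f^a$ and $g^a$ as entries $2j-1$ and
$2j$. The program for $\beta$ stores $f^b$ instead, and outputs $g^b$ and $f^b$ as
these two entries.
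The program for $\mu$ stores $f^{ab}$ and keeps the original output instructions.
At the $j$-th product it forms $g^0f^{ab}+f^0g^{ab}$, and then adds its inputs
$2j-1$ and $2j$ through one extra register. This takes five instructions.
On input $\alpha a\odot\beta b$, it outputs the components of bidegree $(1,1)$ of
the original outputs, which are the $\Phi_i(a,b)$.
For a submatrix, delete the unwanted output instructions and replace the unwanted
inputs by zero.
\end{proof}

\begin{proposition}\label{prop:tradeoff}
Under the hypotheses of Lemma~\ref{lem:normal}, let $1\le d\le T$,
$K=\lceil5T/d\rceil$ and $q=\lceil(w+1)/d\rceil$.
There is a read-only routine for $c\pe\Phi(a,b)$ with $6d$ borrowed cells and
$\bigO{TK^{4+4\log_2q}}$ updates, at most $16t$ of which are products.
For $d=T$, it has $\bigO{T}$ updates.
\end{proposition}
\begin{proof}
Split the $2t\le2T$ entrywise products of Lemma~\ref{lem:normal} into at most
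$3T/d$ sets of size at most $d$.
For each set, run Algorithm~\ref{alg:compose} with $\varphi=\odot$, with the
corresponding rows of $\alpha$ and $\beta$, and with the corresponding columns of
$\mu$.
The arrays $x,y,z$ take at most $3d$ cells, and Lemma~\ref{lem:long} provides the
linear routines in $3d$ further cells.
Each entrywise product is executed $8$ times.
The total is $\bigO{Tq^3K^{4+\log_2q}}$ updates, and $q\le K^{\log_2q}$ since
$K\ge2$. If $d=T$, then $K=5$ and $q\le4$.
\end{proof}

It remains to find the borrowed cells among the data.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ with the following property.
Let $\Phi:R^m\times R^n\to R^s$ be bilinear and computed by a straight-line program
with $T$ instructions and $w$ registers.
Then $\Phi$ has a read-only in-place program with at most
\begin{equation}\label{eq:main}
T\,(2+T/N)^{\gamma\log_2(2+w/N)}
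\end{equation}
updates, where $N=s$.
If the inputs may be modified and restored, the same bound holds with
$N=\max(m,n,s)$.
In both cases, if $N\ge12$, there are at most $32$ product updates for each product
instruction of the given program.
\end{theorem}
\begin{proof}
Suppose that $N\ge12$, and let $d=\min(T,\lfloor N/12\rfloor)$, so that
$6d\le\lfloor N/2\rfloor$.

If $N=s$, cut $c$ into two halves.
Each half of $\Phi$ is computed by the given program with some output instructions
ignored. Accumulate it by Proposition~\ref{prop:tradeoff}, borrowing from the other
half of $c$.
If $N=m>s$, write $a=a'+a''$, where $a'$ and $a''$ are supported on the two halves
of $a$. Accumulate $\Phi(a',b)$ while borrowing the second half of $a$, and then
$\Phi(a'',b)$ while borrowing the first. The case $N=n$ is symmetric.

If $d=T$, then $K$ and $q$ are bounded.
Otherwise $d\ge N/24$, so $K=\bigO{1+T/N}$ and $q=\bigO{1+w/N}$.
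In both cases $K\le(2+T/N)^{\bigO{1}}$ and
$4+4\log_2q=\bigO{\log_2(2+w/N)}$. This gives~\eqref{eq:main}.

Finally, suppose that $N\le11$. The program reads at most $T$ input entries, so
each $\Phi_i$ has at most $T^2$ monomials.
One update per monomial makes at most $11T^2\le121\,T\,(T/N)\le T(2+T/N)^8$ updates.
\end{proof}

\begin{corollary}\label{cor:cases}
With $N$ and the access to the inputs as in Theorem~\ref{thm:main}, a family of
bilinear maps has in-place programs of the following lengths:
\begin{enumerate}
\item\label{it:linspace} $N(\log N)^{\bigO{1}}$, if $T=N(\log N)^{\bigO{1}}$ and
$w=\bigO{N}$;
\item $N\,2^{\bigO{(\log\log N)^2}}=N^{1+o(1)}$, if $T=N(\log N)^{\bigO{1}}$ and
$w$ is arbitrary;
\item\label{it:sum} $\bigO{\sum_\ell T_\ell}$, if $\Phi$ is a sum of bilinear maps
that have straight-line programs of lengths $T_\ell$, all bounded by a fixed
multiple of $N$.
\end{enumerate}
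\end{corollary}
\begin{proof}
Substitute in~\eqref{eq:main}, using $w\le3T$. In the last case, accumulate the
summands one after the other.
\end{proof}

\begin{remark}
Take $N=\max(m,n,s)$ and let the summands in case~\ref{it:sum} be the rank-one
terms of a formula $(\alpha,\beta,\mu)$.
We recover the bound $\bigO{\#\alpha+\#\beta+\#\mu}$ of~\cite[Theorem~3]{DG24},
though not its exact operation counts.
On a formula with dense matrices, that bound is quadratic, whereas
case~\ref{it:linspace} is quasi-linear as soon as the matrices can be applied in
quasi-linear time and linear space.
Also, in a read-only program the arrays $a$ and $b$ may overlap. So accumulations
such as $C\pe A^2$ or $C\pe AA^{\intercal}$ need no special treatment.
\end{remark}

\section{In-place Kronecker powers and matrix multiplication}\label{sec:matrix}

Applying a fixed formula recursively computes a Kronecker power $\Phi^{\otimes r}$,
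the bilinear map whose coefficient tensor is the $r$-th Kronecker power of that of
$\Phi$.
For these maps, Corollary~\ref{cor:cases} preserves any exponential cost bound,
whether or not it comes from a fixed recursive formula.

\begin{theorem}\label{thm:kron}
Fix a bilinear map $\Phi:R^m\times R^n\to R^s$ and a real number
$\rho\ge N=\max(m,n,s)\ge2$.
Suppose that $\Phi^{\otimes r}$ has straight-line programs of length
$\bigO{\rho^r}$. Then it has in-place programs of length $\bigO{\rho^r}$.
They are read-only if $s=N$; otherwise they may modify and restore their inputs.
\end{theorem}
\begin{proof}
Let $r'$ be the largest integer with $\rho^{r'}\le N^r$. Then $r'\le r$ and
$\rho^{r'}>N^r/\rho$.
Lemma~\ref{lem:normal} gives a formula $(\alpha,\beta,\mu)$ for
$\Phi^{\otimes(r-r')}$ with $\bigO{\rho^{r-r'}}=\bigO{\rho^r/N^r}$ products.
Cut $a$ and $b$ into blocks $a_i\in R^{m^{r'}}$ and $b_j\in R^{n^{r'}}$, and let
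$\mu_\ell$ be the $\ell$-th column of $\mu$. Then
\[
\Phi^{\otimes r}(a,b)=\sum_\ell\mu_\ell\otimes
\Phi^{\otimes r'}\Bigl(\sum_i\alpha_{\ell i}a_i,\ \sum_j\beta_{\ell j}b_j\Bigr).
\]
Each summand has a straight-line program of length
$\bigO{m^r+n^r+\rho^{r'}+s^r}=\bigO{N^r}$.
Case~\ref{it:sum} of Corollary~\ref{cor:cases} concludes.
\end{proof}

\begin{corollary}
Let $\vartheta\ge2$. If the product of $n\times n$ matrices over $R$ has
straight-line programs of length $\bigO{n^\vartheta}$, then $C\pe AB$ has read-only
in-place programs of length $\bigO{n^\vartheta}$.
\end{corollary}
\begin{proof}
Take for $\Phi$ the $2\times2$ matrix product, with $N=s=4$, $\rho=2^\vartheta$ and
$r=\lceil\log_2n\rceil$.
In the decomposition of the previous proof, set the padding inputs to zero and drop
the padding outputs.
There remain $n^2$ outputs and $\bigO{n^{\vartheta-2}}$ summands, each with a
program of length $\bigO{n^2}$. Apply case~\ref{it:sum} of
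Corollary~\ref{cor:cases}.
\end{proof}

\section{In-place polynomial multiplication with accumulation}\label{sec:poly}

We now remove the loss in~\eqref{eq:main} for polynomials.
The \emph{length} of a polynomial is the number of its stored coefficients.
We treat all the usual products at once, through the \emph{window product} of size
$s$: given $A,B\in R[X]$ of lengths at most $2s$, an offset $o\ge0$ and $c\in R^s$,
add the coefficient of $X^{o+i}$ in $AB$ to $c_i$, for $0\le i<s$.

For operands of length $n\ge2$, the short product $AB\bmod X^n$ is a window product
of size $n$, and the full product consists of two window products, of sizes $n$ and
$n-1$.
The middle product of operands of lengths $2n-1$ and $n$, that is, a Toeplitz
matrix-vector product, is the window product of size $n$ and offset $n-1$.

\subsection{A splitting formula over any ring}

We recall one step of the algorithms of Sch\"onhage and Strassen, Nussbaumer, and
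Cantor and Kaltofen~\cite{SS71,Nus80,CK91}, in the form that we need.
Let $p\in\{2,3\}$. For $e\ge1$, put
\[
\Psi_e=\sum_{j<p}X^{jp^{e-1}},\qquad
\delta_e=\deg\Psi_e=(p-1)p^{e-1},\qquad \D_e=R[X]/(\Psi_e).
\]
An element of $\D_e$ is stored as $\delta_e$ coefficients.

Write $e=f+g$ with $0\le g<f$, and let $K=p^g$.
Since $\Psi_e(X)=\Psi_f(X^K)$, the element $\xi=X^K$ generates a copy of $\D_f$ in
$\D_e$.
Every $x\in\D_e$ is uniquely $\sum_{i<K}x_iX^i$ with $x_i\in\D_f$, and the
coefficient of $\xi^j$ in $x_i$ is that of $X^{i+Kj}$ in $x$.
We set $\hat x(Y)=\sum_{i<K}x_iY^i$.

We have $\xi^{p^f}=1$ and, for $\delta_f\le j<p^f$,
\begin{equation}\label{eq:monomial}
\xi^j=-\sum_{u<p-1}\xi^{\,j-\delta_f+up^{f-1}}.
\end{equation}
So every integer power of $\xi$ is a signed sum of at most two basis monomials of
$\D_f$, which are found in $\bigO{1}$ pointer operations. Define
\[
\eta=\xi^{p^{f-g-1}},\qquad\theta=\eta^p,\qquad\omega=\eta^K,\qquad
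\zeta_{\sigma,l}=\eta^\sigma\theta^l\quad(\sigma\in\{0,1\},\ 0\le l<K).
\]
Let $\tau=1$ if $p=2$, and $\tau=1-\omega^2$ if $p=3$.
As $\sum_{j<p}\omega^j=0$, we have $\tau(1-\omega)=p$.
Finally, let $\kappa_0=\tau(\xi-\omega)$ and $\kappa_1=\tau(1-\xi)$.
Each is a signed sum of at most four powers of $\xi$.

\begin{lemma}\label{lem:split}
For all $x,y\in\D_e$,
\[
pK\,xy=\sum_{\sigma\in\{0,1\}}\ \sum_{l<K}\ \sum_{i<K}
\kappa_\sigma\,\zeta_{\sigma,l}^{-i}\;
\hat x(\zeta_{\sigma,l})\,\hat y(\zeta_{\sigma,l})\;X^i .
\]
\end{lemma}
\begin{proof}
The ring $\Z[\xi]/(\Psi_f)$ is a domain in which $\theta$ has order $K$.
There, and hence also in $\D_f$, the sum $\sum_{l<K}\theta^{jl}$ is $K$ if $K$
divides $j$ and is $0$ otherwise.

Write $\hat x\hat y=H_0+Y^KH_1$ with $H_0,H_1\in\D_f[Y]$ of degree less than $K$.
Then $xy=H_0(X)+\xi H_1(X)$.
Let $P_\sigma=H_0+\omega^\sigma H_1$.
Since $\zeta_{\sigma,l}^K=\omega^\sigma$, we have
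$\hat x(\zeta_{\sigma,l})\hat y(\zeta_{\sigma,l})=P_\sigma(\zeta_{\sigma,l})$.
By the first paragraph, $\sum_l\zeta_{\sigma,l}^{-i}P_\sigma(\zeta_{\sigma,l})$ is
$K$ times the coefficient of $Y^i$ in $P_\sigma$.
The right-hand side of the lemma is therefore
\[
K\bigl(\kappa_0P_0(X)+\kappa_1P_1(X)\bigr)
=K\tau(1-\omega)\bigl(H_0(X)+\xi H_1(X)\bigr)=pK\,xy.\qedhere
\]
\end{proof}

\subsection{Removing the borrowed space}

Let $L$ be an integer-valued function such that
\begin{equation}\label{eq:L}
L(k)\ge k,\qquad L(k)/k\ \text{is nondecreasing},\qquad L(k)=\bigO{k^{4/3}}.
\end{equation}
Suppose that, for every $k$, we have a routine for the full product $z\pe xy$ of
polynomials of length $k$, with at most $L(k)$ updates and at most $L(k)$ borrowed
cells. We call it the \emph{inner routine}.

We use Lemma~\ref{lem:split} once, with $K$ of order $L(s)/s$ rather than the usual
$\sqrt s$.
This $K$ is large enough for the inner routine to fit in half of $c$.
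It is also small enough to evaluate and interpolate naively, one point at a time.
As in~\cite{CK91}, the factor $pK$ is removed by a B\'ezout relation between the
cases $p=2$ and $p=3$. The result is Algorithm~\ref{alg:window}.

\begin{algorithm}[htbp]
\caption{In-place accumulating window product.}\label{alg:window}
\begin{algorithmic}[1]
\Require $A$, $B$ of lengths at most $2s$; an offset $o$; $c\in R^s$; the inner
routine.
\ReadOnly $A$, $B$.
\Ensure $c_i\pe$ the coefficient of $X^{o+i}$ in $AB$, for $0\le i<s$.
\State If $s<s_0$, use the classical product and stop.
\Comment{$s_0\ge2$ depends only on $L$}
\State For $p=2,3$, let $K_p$ be the least power of $p$ with $K_p\ge180L(s)/s$.
\State Find integers $u_2$, $u_3$ with $2K_2u_2+3K_3u_3=1$.
\For{$p\in\{2,3\}$}
\State Let $e$ be least with $\delta_e\ge4s$; let $K=K_p=p^g$, $f=e-g$ and
$k=\delta_f$.
\For{each half $c'$ of $c$, each $\sigma\in\{0,1\}$ and each $l<K$}
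\State Run Algorithm~\ref{alg:compose} with target $c'$, borrowing from the other
half of $c$, where:
\Statex\hspace{5em} $\alpha A=\hat A(\zeta_{\sigma,l})$ and
$\beta B=\hat B(\zeta_{\sigma,l})$, as vectors of $R^k$;
\Statex\hspace{5em} $\varphi:R^k\times R^k\to R^{2k-1}$ is the full product, done by
the inner routine;
\Statex\hspace{5em} $\mu z$ lists the coefficients destined for $c'$ in
$u_p\sum_{i<K}\sum_{j<2k-1}z_j\,\kappa_\sigma\zeta_{\sigma,l}^{-i}\xi^jX^i\in\D_e$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:window}
Under these hypotheses, Algorithm~\ref{alg:window} is a read-only in-place program
for the window product of size $s$, with $\bigO{L(s)}$ updates.
Suppose moreover that the inner routine is explicit with time $\bigO{L(k)}$, and
that $L(s)$ can be computed in time $\bigO{s}$ with $\bigO{1}$ registers.
Then Algorithm~\ref{alg:window} is explicit with time $\bigO{L(s)}$.
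\end{proposition}
\begin{proof}
\emph{Parameters.}
By minimality, $\delta_e<12s$ and $K<540L(s)/s=\bigO{s^{1/3}}$.
Choose $s_0\ge2$ such that $K^2<4s$ for all $s\ge s_0$ and both values of $p$.
Then $p^{2g}<\delta_e\le p^e$, so $g<f$ and Lemma~\ref{lem:split} applies.

\emph{Space.}
We have $k=\delta_e/K<12s/K\le s$. By~\eqref{eq:L},
\[
L(k)\le k\,\frac{L(s)}{s}<\frac{12L(s)}{K}\le\frac{s}{15}.
\]
The arrays $x,y,z$ of Algorithm~\ref{alg:compose} take $4k-1$ cells, and the inner
routine borrows at most $L(k)$ more.
The routines for $\alpha$, $\beta$, $\mu$ given below borrow nothing.
The total is at most $5L(k)<s/3\le\lfloor s/2\rfloor$, which fits in either half of
$c$.

\emph{Correctness.}
The polynomial $AB$ has length less than $4s\le\delta_e$, so it is equal to the
product computed in $\D_e$ (coefficients of index at least $\delta_e$ are taken to
be zero).
If $z=\varphi(\alpha A,\beta B)$, then
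$\sum_jz_j\xi^j=\hat A(\zeta_{\sigma,l})\hat B(\zeta_{\sigma,l})$ in $\D_f$.
By Lemmas~\ref{lem:compose} and~\ref{lem:split}, the calls for a given $p$ add the
window of $u_p\,pK_p\,AB$ to $c$.
The two values of $p$ together add the window of $AB$.

\emph{Cost.}
The coefficient of $X^{i+Kj}$ in $A$ contributes to $\hat A(\zeta_{\sigma,l})$
through $\zeta_{\sigma,l}^i\xi^j$, which is a power of $\xi$.
By~\eqref{eq:monomial}, this takes at most two updates.
So $\alpha$, and likewise $\beta$, has a read-only routine with at most $4s$
updates.
In $\mu$, each pair $(i,j)$ gives at most eight updates, with constants $\pm u_p$,
and we skip those whose target is outside $c'$.
There are fewer than $2Kk<24s$ such pairs.
Since $L(k)<s$, each run of Algorithm~\ref{alg:compose} costs $\bigO{s}$.
There are $4(K_2+K_3)=\bigO{L(s)/s}$ runs.

\emph{Explicitness.}
The routines for $\alpha$, $\beta$, $\mu$ are plain loops, with $\bigO{1}$ pointer
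operations per iteration on integers bounded by $s^{\bigO{1}}$.
The extended Euclidean algorithm gives $u_2$ and $u_3$ with $\bigO{\log s}$ bits.
Their images in $R$ are computed once, by doubling and adding, and kept in two
registers. Subroutines are nested only to a fixed depth, so no stack is needed.
\end{proof}

\subsection{A uniform quasi-linear algorithm}

We obtain an explicit inner routine by unrolling the Cantor--Kaltofen algorithm and
giving each of its layers its own borrowed array.
In this way no butterfly has to be inverted, which matters because $2$ and $3$ need
not be units of $R$.

\begin{lemma}\label{lem:ck}
There is an absolute integer constant $\gamma_0\ge1$ for which the following holds.
Let $L_0(k)=\gamma_0k\ell\lceil\log_2\ell\rceil$, where
$\ell=\lceil\log_2(k+2)\rceil$.
The full product of polynomials of length $k$ has an explicit routine with at most
$L_0(k)$ updates, at most $L_0(k)$ borrowed cells, and time $\bigO{L_0(k)}$.
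\end{lemma}
\begin{proof}
Fix $p\in\{2,3\}$, and let $e\ge3$ be least with $\delta_e\ge2k$.
Then $\delta_e=\bigO{k}$, and the product can be computed in $\D_e$.

\emph{Levels.}
Put $e_0=e$. While $e_j\ge3$, put $g_j=\lfloor(e_j-1)/2\rfloor$ and
$e_{j+1}=e_j-g_j$, so that $g_j<e_{j+1}$.
Then $e_j-2=\lfloor(e-2)/2^j\rfloor$, and we reach $e_J=2$ with $2^J\le2e$.
For $j<J$ we also have $g_j+1\le2(e_j-2)\le2e/2^j$.
Lemma~\ref{lem:split}, with $g=g_j$, reduces a product in $\D_{e_j}$ to $2p^{g_j}$
products in $\D_{e_{j+1}}$.
After $j$ steps, each operand has thus become a list of elements of $\D_{e_j}$ that
occupies $2^j\delta_e$ cells.

\emph{Layers.}
Consider one step, with $g=g_j$ and $K=p^g$, and one element $x$ of the list.
For $0\le h\le g$, $i<K/p^h$ and $l<p^h$, define
\[
v^{(h)}_{\sigma,i,l}=\sum_{u<p^h}\theta^{\,ulK/p^h}\;
\eta^{\sigma(i+uK/p^h)}\,x_{i+uK/p^h}.
\]
Then $v^{(0)}_{\sigma,i,0}=\eta^{\sigma i}x_i$ and
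$v^{(g)}_{\sigma,0,l}=\hat x(\zeta_{\sigma,l})$.
Sorting the indices of summation by their residues modulo $p$ gives the FFT
recurrence
\begin{equation}\label{eq:fft}
v^{(h+1)}_{\sigma,i,l}=\sum_{u<p}\theta^{\,ulK/p^{h+1}}\;
v^{(h)}_{\sigma,\ i+uK/p^{h+1},\ l\bmod p^h}.
\end{equation}
So the evaluation is a composition of $g+1$ linear maps, which we call layers.
The interpolation also takes $g+1$ layers.
Given the products $\pi_{\sigma,l}$, the $g$ layers~\eqref{eq:fft}, with
$\theta^{-1}$ in place of $\theta$, produce
$\pi'_{\sigma,i}=\sum_l\theta^{-il}\pi_{\sigma,l}$.
One more layer produces
$\sum_{i,\sigma}\kappa_\sigma\eta^{-\sigma i}\pi'_{\sigma,i}X^i$.
At level $J$ we multiply classically in $\D_2$, where $\delta_2\le6$.
One layer on each operand replicates its coefficients, the $\delta_2^2$ products
are taken entrywise, and one layer sums and reduces them.

Altogether, $p^\nu xy=\mu\,(\alpha x\odot\beta y)$ with
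$\nu=\sum_{j<J}(g_j+1)\le2e$, where each of $\alpha,\beta,\mu$ is a product of
$\bigO{e}$ layers.
In a layer $\Lambda$, every output element is a signed sum of $\bigO{1}$ input
elements, each multiplied by a power of $\xi$.
By~\eqref{eq:monomial}, the accumulation $z'\pe\pm\Lambda z$ is then a fixed nest
of loops, which borrows nothing and takes time linear in the size of $z$ and $z'$.
The total size of all the layers is
\[
\mathcal{O}\Bigl(2^J\delta_e+\sum_{j<J}(g_j+1)2^{j}\delta_e\Bigr)
=\bigO{Je\,\delta_e}=\bigO{k\ell\log\ell}.
\]

\emph{Borrowed execution.}
For a product $\Lambda_r\cdots\Lambda_1$ of layers, we borrow one array for each
intermediate result, $z_1,\dots,z_{r-1}$, and follow the proof of
Lemma~\ref{lem:short}.
The map $V$ is $\Lambda_1$, with target $z_1$.
The sweep is $z_i\pe\Lambda_iz_{i-1}$ for $i=2,\dots,r-1$, and it is undone with
opposite signs for decreasing $i$.
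The map $U$ is $\Lambda_r$, applied to $z_{r-1}$, and $D=0$.
Each layer is executed at most four times.
The parameters and addresses of a layer are recomputed from its number $i$, by
enumerating the earlier layers, in time $\ell^{\bigO{1}}$ and with $\bigO{1}$
registers. This overhead is negligible.
We thus have explicit read-only routines for $\alpha$, $\beta$ and $\mu$, and we
apply Algorithm~\ref{alg:compose} with $\varphi=\odot$.

The first layer of $\alpha$ and of $\beta$ skips the padding coefficients.
The last layer of $\mu$ writes only the $2k-1$ required coefficients, and it can
multiply them by any fixed integer.
We run the construction for $p=2$ and for $p=3$, and take as these integers the
coefficients of a B\'ezout relation between the two powers $p^\nu=(2k)^{\bigO{1}}$.
They are computed as in the proof of Proposition~\ref{prop:window}.
The two runs together add $xy$.
\end{proof}

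\begin{theorem}\label{thm:explicit}
Over every commutative ring, one algebraic RAM algorithm performs the window
product of size $s$ in time $\bigO{s\log s\log\log s}$, with read-only inputs,
$\bigO{1}$ algebraic and pointer registers, and no call stack.
In particular, the accumulating full, short and middle products of size $n$ take
time $\bigO{n\log n\log\log n}$ under the same restrictions.
\end{theorem}
\begin{proof}
The function $L_0$ satisfies~\eqref{eq:L} and can be computed in time
$\bigO{\ell}$ with $\bigO{1}$ registers.
Apply Proposition~\ref{prop:window} to the routine of Lemma~\ref{lem:ck}.
\end{proof}

\subsection{Any polynomial multiplication algorithm}

As usual~\cite[Section~8.3]{GG13}, we call $\M$ a \emph{multiplication time} for
$R$ if $\M(n)/n$ is nondecreasing and, for every $n$, the full product of
polynomials of length $n$ has a straight-line program with at most $\M(n)$
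instructions. We take $\M$ to be integer-valued, and necessarily $\M(n)\ge n$.
Nothing is assumed about the number of registers or the structure of these
programs, nor that $\M(n)=\Omega(n\log n)$.

\begin{theorem}\label{thm:poly}
Let $\M$ be any multiplication time for a commutative ring $R$.
The window product of size $s$ has a read-only in-place program with
$\bigO{\M(s)}$ updates.
In particular, the accumulating full, short and middle products of size $n$ have
read-only in-place programs with $\bigO{\M(n)}$ updates.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:tradeoff} with $d=T$, there is an absolute integer
constant $\gamma_1\ge1$ such that the full product in length $k$ has a routine with
at most $\gamma_1\M(k)$ updates and at most $\gamma_1\M(k)$ borrowed cells.
Let $L(k)=\min(\gamma_1\M(k),L_0(k))$.
For each $k$, take as inner routine either this one or that of
Lemma~\ref{lem:ck}, according to which term attains the minimum.
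A minimum of two nondecreasing functions is nondecreasing, so $L$
satisfies~\eqref{eq:L}.
Proposition~\ref{prop:window} then gives $\bigO{L(s)}=\bigO{\M(s)}$ updates.
\end{proof}

Conversely, an in-place program with $T$ updates for the full product, started on
$c=0$, gives a straight-line program of length $\bigO{T+n}$.
Theorem~\ref{thm:poly} is therefore optimal in the following sense: among bounds
$\M$ with $\M(n)/n$ nondecreasing, the same ones are achievable, up to a constant
factor, with unlimited memory and by read-only in-place accumulation.

\begin{remark}
Over $\F_2$, a nontrivial update is a CNOT or a Toffoli gate.
So $C\pe AB$ has a reversible circuit with $\bigO{\M(n)}$ such gates on exactly
$4n-1$ bits, with no ancilla.
By Theorem~\ref{thm:explicit}, $\bigO{n\log n\log\log n}$ gates suffice.
For comparison, the ancilla-free multiplier for $\F_{2^n}$ of~\cite{Vandaele25} is
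based on Karatsuba's algorithm and has $\bigO{n^{\log_23}}$ Toffoli gates.
\end{remark}

Table~\ref{tab:poly} compares these results with earlier ones.

\begin{table}[ht]\centering\small
\caption{Reduced-memory full products of polynomials of length $n$.}
\label{tab:poly}
\begin{tabular}{llllcc}
\toprule
Algorithm & Requirement & Time & Extra space & Inputs & Accum.\\
\midrule
\cite{HR10} & roots of unity & $\bigO{n\log n}$ & $\bigO{1}$ & read-only & no\\
\cite{GGR19} & linear-space algorithm & $\bigO{\M(n)}$ & $\bigO{1}$ & read-only & no\\
\cite{DG24}, Karatsuba & none & $\bigO{n^{\log_23}}$ & $\bigO{\log n}$ pointers & mutable & yes\\
\cite{DG24}, FFT & roots of unity & $\bigO{n\log n}$ & $\bigO{1}$ & mutable & yes\\
\cite{MSW26} & efficient ring & $n(\log n)^{\bigO{1}}$ & catalytic memory & read-only & yes\\
\midrule
Theorem~\ref{thm:explicit} & none & $\bigO{n\log n\log\log n}$ & $\bigO{1}$ & read-only & yes\\
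Theorem~\ref{thm:poly} & none (non-uniform) & $\bigO{\M(n)}$ & $0$ & read-only & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The output of an accumulation can serve as its workspace even though none of its
cells is free.
This gives a transformation of division-free programs for bilinear maps into
in-place accumulating programs with read-only inputs.
It loses only a constant factor for any polynomial multiplication time and for any
bound $\bigO{n^\vartheta}$ on matrix multiplication.
It also yields a uniform quasi-linear polynomial product over every commutative
ring with a constant number of registers.

We do not know whether the factor $(2+T/s)^{\bigO{\log(2+w/s)}}$ of
Theorem~\ref{thm:main} can be reduced to a polynomial in $2+T/s$ for all programs.
It also remains to be seen how far the constants of Algorithm~\ref{alg:window} can
be lowered.

\end{document}
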